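# Ties Between Clusters and a Percolation Transition in Linear Minimax Regression on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Fan and Jin (2008) found the pointwise linear minimax risk, conditional on the design, for clustered data whose covariates have marginal densities. In their result, correlation helps only through ties inside a cluster. This paper determines how far that risk falls when different clusters can share covariate values. We consider $n$ clusters of fixed size $J$, a known exchangeable correlation $\rho$ bounded away from zero, and covariates drawn independently and uniformly from a grid of $N\asymp n$ points. For fixed $\rho<1$, the exact constant is given by the mean conductance of a Poisson branching tree and is strictly smaller than theirs. When $\rho$ may approach one, we find the minimax rate uniformly in $\rho$ and $\mu=J(J-1)n/N$. It has a transition at the percolation threshold $\mu=1$. For $\rho=1$ and fixed $\mu$, the risk has order $n^{-4/5}$, $n^{-8/9}$ or $n^{-1}$ according as $\mu<1$, $\mu=1$ or $\mu>1$. For $\rho=1$ we also obtain exact constants, including throughout the critical window, which has width $n^{-1/9}$.

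**Key words and phrases:** Clustered data, control variables, effective conductance, linear minimax risk, local linear smoother, percolation.

## 1. Introduction

How much within-cluster correlation can contribute to curve estimation has been debated since Lin and Carroll (2000), whose kernel estimator performs best when the correlation is ignored. Wang (2003) lowered the variance by using residuals at distant covariate values. Her estimator's bias then depends on the curve far from the target point.

Chen, Fan and Jin (2008), hereafter CFJ, compared such methods over the class of Sacks and Ylvisaker (1978) and Fan (1992), which assumes smoothness only at the target point. They noticed that two responses with the same covariate have a difference of mean zero, whatever the curve. This difference is a control variable that causes no bias. They proved that using such differences within each cluster gives a linear minimax estimator, and that correlation brings no gain when the covariates of a cluster have a joint density.

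Their assumption of marginal densities excludes ties between clusters. Covariates such as age in days, however, lie on a grid whose size may be comparable to the sample size. Such a grid is much finer than the bandwidth, and one might expect it to be irrelevant. We show that it changes the minimax constant and can change the rate. Shared values link clusters into chains, every link supplies a control variable, and the risk depends on whether the chains percolate. For a uniform grid and known exchangeable correlation, we give lower bounds and estimators that attain them.

Later work on clustered smoothing includes the limit theory of Shimizu (2024) and Noack, Olma and Rothe (2026), and the minimax rates of Patilea and Saidi (2026). To our knowledge, the effect of sparse ties between clusters on the minimax risk has not been determined. The closest ideas come from block designs. Our first stage is the recovery of inter-block information of Yates (1940), and the electrical interpretation of such variances is developed by Tjur (1991), Bailey and Cameron (2011) and Jochmans and Weidner (2019). Those papers do not involve smoothing.

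Section 2 gives the model and a two-stage smoother. Section 3 contains the minimax constants and rates. Section 4 treats perfect correlation, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. A Model with Tied Covariates and a Two-Stage Smoother

Fix $J\ge2$, $C>0$ and $x_0\in(0,1)$. The covariates take values in $\mathcal V=\{1/N,\dots,1\}$, whose points we call *sites*. We observe
$$Y_{ij}=m(X_{ij})+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J.$$
Given the design $\mathbf X$, the error vectors of different clusters are independent, with mean zero and known covariance
$$\Sigma=s\mathbf I+\rho\mathbf 1\mathbf 1^T,\qquad s=1-\rho,\qquad \rho_0\le\rho\le1 .$$
Here $\rho_0>0$ is fixed, while $N$ and $\rho$ may depend on $n$.

We use the criterion of CFJ. Let
$$\mathcal C_2=\{m:\ |m(x)-m(x_0)-m'(x_0)(x-x_0)|\le C(x-x_0)^2/2\},$$
$$r(\hat S)=\sup_{m\in\mathcal C_2}E[\{\hat S-m(x_0)\}^2\mid\mathbf X],\qquad R_n=\inf_{\hat S\text{ linear}}r(\hat S),$$
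where a linear estimator may have weights depending on $\mathbf X$. For random quantities, $\sim$ means that the ratio tends to one in probability, and $\asymp_P$ means that the ratio and its reciprocal are $O_P(1)$. For independent covariates that are uniform on the interval $[0,1]$, Corollary 2 of CFJ gives
$$R_n\sim c_*(nJ)^{-4/5},\qquad c_*=\tfrac34\,15^{-1/5}C^{2/5},\tag{2.1}$$
for every fixed $\rho<1$. This is our benchmark.

To see how a grid helps, suppose that $X_{11}$ is near $x_0$ and that $X_{12}=X_{21}$. Then $Y_{11}-\rho(Y_{12}-Y_{21})/2$ is unbiased for $m(X_{11})$ and has variance $1-\rho^2/2$. If $X_{22}$ is tied to a third cluster, $Y_{21}$ can be improved in turn, and so on.

Our first stage uses all such chains at once. Call a site *occupied* if it occurs in the design. Join two sites if they occur in a common cluster, and call the resulting connected sets *components*. For $s>0$ and a function $u$ on the occupied sites, put
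$$\mathcal E(u)=\sum_{i=1}^n u(\mathbf x_i)^T\Sigma^{-1}u(\mathbf x_i)=u^TQu,$$
where $u(\mathbf x_i)=\{u(X_{i1}),\dots,u(X_{iJ})\}^T$. Let $\tilde m$ be the generalized least squares fit with a separate mean at each occupied site. It is unbiased, with covariance matrix $\Gamma=Q^{-1}$.

When $s=0$, differences within a cluster are free of noise. Adding them along a chain turns $Y_{i1}$ into
$$Y_i(v)=m(v)+e_{i1}\tag{2.2}$$
for any site $v$ in the component of cluster $i$. In this case $\tilde m(v)$ is the average of (2.2) over the clusters of the component, and $\Gamma$ is again the covariance matrix of $\tilde m$. We set $\mathcal E(u)=\sum_iu(X_{i1})^2$ if $u$ is constant on components, and $\mathcal E(u)=\infty$ otherwise.

Define the *precision* of an occupied site by $G_v=1/\Gamma_{vv}$, and set $G_v=0$ at other sites. Let $K(z)=\frac34(1-z^2)_+$ and $z_v=(v-x_0)/h$. The estimator $\hat m_h$ is the intercept $\alpha_0$ that minimizes
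$$\sum_v\pi_vK(z_v)\{\tilde m(v)-\alpha_0-\alpha_1z_v\}^2,\qquad \pi_v=\min(G_v,1/h).\tag{2.3}$$
It is set to zero if the minimizer is not unique.

## 3. Minimax Constants and Rates

The first result allows any pattern of ties, provided that no small group of sites carries much of the precision.

**Proposition 1.** *Suppose that the law of $\mathbf X$ is invariant under permutations of $\mathcal V$. Put $\Lambda=\sum_vG_v$ and $h=\{15/(C^2\Lambda)\}^{1/5}$. If, in probability,*
$$\Lambda\to\infty,\qquad Nh\to\infty,\qquad \Lambda^{-1}\sum_vG_v\min(1,hG_v)\to0,\tag{3.1}$$
*then $R_n\sim r(\hat m_h)\sim c_*\Lambda^{-4/5}$.*

If ties occur only within clusters, each $G_v$ is computed from a single cluster, as are the weights of CFJ. In general it depends on a whole component. For the rest of the paper we assume the following.

**Condition U.** The $X_{ij}$ are independent and uniform on $\mathcal V$, and $\mu=J(J-1)n/N$ stays in a compact subset of $(0,\infty)$.

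Write $\varepsilon=\mu-1$, and let $\lambda=Jn/N$ be the mean number of observations per site. Near a given site the design resembles a tree. Each site of the tree begets a Poisson($\lambda$) number of clusters, and each cluster brings $J-1$ new sites. Let $G$ be the increasing limit of the precision at the root as generations are added. With $\phi(t)=t/(1+st)$, its law is obtained by iterating, from $G=0$, the equations
$$G\overset d=\sum_{k=1}^{\nu}g_k,\qquad g\overset d=\phi\Big\{\frac1\rho+\sum_{j=1}^{J-1}\phi(G_j)\Big\}.\tag{3.2}$$
Here $\nu$ is Poisson($\lambda$), the $g_k$ and $G_j$ are copies of $g$ and $G$, and all are independent. These are the series and parallel laws for conductances. Similar recursions describe resolvents of sparse graphs (Bordenave and Lelarge (2010)). Define
$$I=J\,Eg=\frac Nn\,EG,\qquad B_n=n\varepsilon_++n^{8/9},\qquad \Delta=\frac{(nI)^{4/5}}{B_n}.$$
If $s>0$, then $J\le I\le J/s$. If $s=0$, then $I=J/(1-\mu)$ for $\mu<1$, and $I=\infty$ otherwise.

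**Proposition 2.** *Under Condition U, if $\Delta\to0$, then*
$$R_n\sim r(\hat m_h)\sim c_*(nI)^{-4/5},$$
*with $h$ as in Proposition 1.*

**Corollary 1.** *Under Condition U, the conclusion of Proposition 2 holds for every fixed $\rho\in(0,1)$, and $J<I<\operatorname{tr}\Sigma^{-1}$. As a function of $\mu$, $I$ is nondecreasing, with limit $J$ at zero and limit $\operatorname{tr}\Sigma^{-1}$ at infinity.*

**Remark 1.** The first limit gives (2.1), and the second corresponds to the variance of Wang (2003). Thus the grid interpolates between the two, with no smoothness assumed away from $x_0$. For example, take $J=4$, $\rho=0.6$ and $\lambda=3$. Inserting $G\ge\min(\nu,1)$ in (3.2) gives $I>1.48J$, so the risk is more than a quarter below (2.1).

The next result gives the order of the risk in all cases. We read $0/0$ as $0$.

**Proposition 3.** *Under Condition U, for any sequence $\rho\in[\rho_0,1]$,*
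$$I\asymp\frac1{|\varepsilon|+s^{1/3}}+\frac{\varepsilon_+^2}{s}\tag{3.3}$$
*and*
$$R_n\asymp_P(nI)^{-4/5}+\frac1{n\varepsilon_++n^{8/9}}.\tag{3.4}$$
*The smoother $\hat m_h$ attains this order when $h^4$ equals the right side of (3.4).*

**Corollary 2.** *Under Condition U, for any sequence $\rho\in[\rho_0,1]$,*
$$R_n\asymp_P\begin{cases}n^{-4/5},&\limsup\mu<1,\\[2pt] (1-\rho)^{4/15}n^{-4/5}+n^{-8/9},&\mu=1,\\[2pt] (1-\rho)^{4/5}n^{-4/5}+n^{-1},&\liminf\mu>1.\end{cases}$$

**Remark 2.** A giant component appears at $\mu=1$ (Schmidt-Pruzan and Shamir (1985)). Below this threshold even perfect correlation leaves the rate unchanged. At the threshold, a window of width $h$ contains a fraction of order $h$ of the observations but is connected to a fraction of order $\sqrt h$. Balancing $h^4$ against $1/(n\sqrt h)$ gives $n^{-8/9}$. Although the design is uniform, it acts like a design whose density has a pole at $x_0$, a case studied by Gaïffas (2005).

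The underlying exponents are familiar in percolation. For the square root, see the ghost field of Aizenman and Barsky (1987). For the exponents $1/3$ and $2$ in (3.3), see Kesten (1986) and Stinchcombe (1974). The uniform estimates needed here are proved in the Appendix.

**Remark 3.** With normal errors, every lower bound in this paper holds for all estimators after multiplication by $0.8$; see Lemma 1(d). In particular, (3.4) is then the unrestricted minimax rate.

## 4. Perfectly Correlated Errors

When $\rho=1$, the constant can be found across the whole transition. Let $v_i$ be a site nearest to $x_0$ in the component of cluster $i$, and put
$$D_i=|v_i-x_0|,\qquad k_i=(1-D_i^2/h^2)_+ .$$
With probability tending to one, some cluster $l$ satisfies
$$x_0-n^{-1/3}\le X_{l1}<x_0<X_{l2}\le x_0+n^{-1/3}.$$
For the first such cluster, set $\hat b=(Y_{l2}-Y_{l1})/(X_{l2}-X_{l1})$. Using (2.2), move every cluster as close to $x_0$ as its component allows, and define
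$$\check m_h=\frac{\sum_ik_i\{Y_i(v_i)-\hat b\,(v_i-x_0)\}}{\sum_ik_i}.$$
This linear estimator is set to zero when undefined.

**Proposition 4.** *Assume Condition U and $\rho=1$.*

(i) *If $n^{1/9}\varepsilon\to-\infty$, then $R_n\sim c_*\{(1-\mu)/(Jn)\}^{4/5}$.*

(ii) *Suppose that $n^{1/9}\varepsilon\to\beta\in\mathbb R$. Let*
$$\Theta(x)=\frac J{J-1}\Big\{\beta+\sqrt{\beta^2+4(J-1)x}\Big\},$$
*and let $a$ be the positive root of $C^2\int_0^ax^2(a^2-x^2)\Theta'(x)\,dx=4$. Then*
$$R_n\sim\frac{a^2}{2\int_0^ax\,\Theta(x)\,dx}\;n^{-8/9}.$$
*In particular, for $\beta=0$,*
$$R_n\sim\frac{C^{2/9}}{36}\Big(\frac{45\sqrt{J-1}}{2Jn}\Big)^{8/9}.$$

(iii) *If $n^{1/9}\varepsilon\to\infty$, then $R_n\sim1/(n\theta_\infty)$. Here $\theta_\infty=1-(1-q_\infty)^J$, and $q_\infty$ is the root in $(0,1)$ of $1-q=\exp[-\lambda\{1-(1-q)^{J-1}\}]$.*

*With suitable bandwidths, these risks are attained by $\hat m_h$ in (i) and by $\check m_h$ in (ii) and (iii).*

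## 5. Concluding Remarks

The absence of ties between clusters is essential to the bound of CFJ. On a grid with spacing of order $1/n$, their control variables extend along chains of clusters, and Propositions 2–4 give the limit of what can be gained.

The results concern a known exchangeable covariance and uniform marginals. The regression is on the recorded covariate, so rounding error is not modelled. As in CFJ, the supremum over curves is taken given the design. For $\rho<1$ with $\Delta\not\to0$, we have determined the rate but not the constant.

## Appendix: Proofs

Constants in $\lesssim$ and $\asymp$ depend only on $J$, $C$, $\rho_0$, the range of $\mu$, and any bounds assumed in the statement at hand. We may suppose that $\rho_0\le1/2$ and that the range of $\mu$ contains 1. Let $d_v$ be the number of observations at $v$, and put $\kappa=s+J\rho\in[1,J]$.

### A.1. Proof of Proposition 1

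**Lemma 1.** *The following hold for every design.*

(a) *The entries of $\Gamma$ are nonnegative, and its eigenvalues are at most $J$.*

(b) *For occupied $v$, $G_v=\min\{\mathcal E(u):u(v)=1\}$. The minimizer $u_v$ satisfies $0\le u_v\le1$ and $\sum_wu_v(w)\le JG_v$.*

(c) *$\mathcal E(u\vee u')+\mathcal E(u\wedge u')\le\mathcal E(u)+\mathcal E(u')$.*

(d) *For $m\in\mathcal C_2$, $R_n\ge m(x_0)^2/\{1+\mathcal E(m)\}$. With normal errors, every estimator has maximum risk at least $0.8$ times this bound.*

*Proof.* For $s>0$, inverting $\Sigma$ gives
$$\kappa\,\mathcal E(u)=\sum_vd_vu(v)^2+\frac\rho s\sum_i\sum_{j<l}\{u(X_{ij})-u(X_{il})\}^2.\tag{A.1}$$
Hence $Q\succeq\mathbf I/J$, its off-diagonal entries are nonpositive, and $Q\mathbf 1=d/\kappa$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, which proves (a).

The minimizer in (b) is $u_v=G_v\Gamma_{\cdot v}$. Truncation to $[0,1]$ does not increase (A.1), so $0\le u_v\le1$. Also $\sum_wd_wu_v(w)=\kappa\mathbf 1^TQu_v=\kappa G_v$. Part (c) holds term by term in (A.1).

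For $s=0$, $G_v$ is the number of clusters in the component of $v$, and $u_v$ is the indicator of that component. The corresponding block of $\Gamma$ has entries $1/G_v$ and at most $JG_v$ rows. Parts (a)–(c) follow directly.

Part (d) is the one-dimensional subproblem bound of Donoho and Liu (1991). We may assume $\mathcal E(m)<\infty$. If a linear estimator has variance $V$ and mean $M$ under $m$, the Cauchy–Schwarz inequality gives $M^2\le V\mathcal E(m)$. A second application gives
$$m(x_0)^2\le[\{M-m(x_0)\}^2+V]\{1+\mathcal E(m)\}.$$
With normal errors, the family $\{tm:|t|\le1\}$ reduces by sufficiency to a bounded normal mean. For that problem the minimax risk is at least $0.8$ times the linear minimax risk (Donoho, Liu and MacGibbon (1990)). ∎

Let $\psi(x)=\frac C2\{h^2-(x-x_0)^2\}_+$. Any function with $\psi\le m\le\psi(x_0)$ belongs to $\mathcal C_2$. Take $m=\max_v\psi(v)u_v$ on occupied sites and $m=\psi$ elsewhere. Lemma 1 gives
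$$R_n\ge\frac{C^2h^4/4}{1+\sum_v\psi(v)^2G_v}.\tag{A.2}$$
If instead $m$ equals, on each component, the maximum of $\psi$ over that component, we obtain
$$R_n\ge\Big\{\frac4{C^2h^4}+\frac J\kappa\sum_ik_i^2\Big\}^{-1}.\tag{A.3}$$

Let $\mathcal T$ be the partition of the observations by equality of covariates. Under permutation invariance, given $\mathcal T$, its classes are assigned to sites by a uniformly random injection.

**Lemma 2.** *Assume permutation invariance. Let $h$ be a function of $\mathcal T$, and put $\Pi=\sum_v\pi_v$. Suppose that $h\to0$, $Nh\to\infty$ and $h^2\Pi\to\infty$ in probability. Then, for continuous $f$ supported on $[-1,1]$,*
$$\sum_v\pi_vf(z_v)=h\Pi\Big\{\int f+o_P(1)\Big\}.\tag{A.4}$$
*Moreover,*
$$r(\hat m_h)\le\{1+o_P(1)\}\Big(\frac{C^2h^4}{100}+\frac3{5h\Pi}\Big)+O_P\Big(\Pi^{-2}\sum_v\pi_v^2\Big).\tag{A.5}$$

*Proof.* Given $\mathcal T$, the sum in (A.4) has mean $\Pi N^{-1}\sum_vf(z_v)$. Its variance is at most
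$$(N-1)^{-1}\sum_vf(z_v)^2\sum_v\pi_v^2=O_P(\Pi)=o_P(h^2\Pi^2),$$
since $\pi_v\le1/h$. This proves (A.4).

Apply (A.4) to $z^kK(z)$ for $k=0,1,2$. The weight of $\tilde m(v)$ in $\hat m_h$ is then $\{1+o_P(1)\}\pi_vK(z_v)/(h\Pi)$, uniformly in $v$. These weights reproduce affine functions, so the maximum bias is at most $\{1+o_P(1)\}Ch^2/10$. By Lemma 1(a), the variance is at most
$$\frac{1+o_P(1)}{(h\Pi)^2}\Big\{\sum_v\pi_vK(z_v)^2+\sum_{v\ne w}K(z_v)K(z_w)\pi_v\pi_w\Gamma_{vw}\Big\}.$$
The first sum is $\sim3h\Pi/5$. The second is nonnegative, and its mean given $\mathcal T$ is at most
$$\frac{\{\sum_vK(z_v)\}^2}{N(N-1)}\,\pi^T\Gamma\pi=O_P\Big(h^2\sum_v\pi_v^2\Big).$$
Markov's inequality gives (A.5). ∎

Now assume (3.1). Both $\Lambda-\Pi$ and $h\sum_v\pi_v^2$ are at most $\sum_vG_v\min(1,hG_v)=o_P(\Lambda)$. Therefore (A.5) gives $r(\hat m_h)\le\{1+o_P(1)\}C^2h^4/20$.

By (A.4), $\sum_v\psi(v)^2\pi_v\sim4C^2h^5\Lambda/15=4$. The remainder $\sum_v\psi(v)^2(G_v-\pi_v)$ has conditional mean $O_P\{h^5(\Lambda-\Pi)\}=o_P(1)$. Thus (A.2) gives the matching lower bound. Finally, $C^2h^4/20=c_*\Lambda^{-4/5}$. ∎

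### A.2. Precision on the tree

For $s>0$, recursion (3.2) follows from Lemma 1(b) and the identities
$$u^T\Sigma^{-1}u=\min_z\Big\{\frac{z^2}\rho+\sum_j\frac{(u_j-z)^2}s\Big\},\qquad \min_y\Big\{\frac{(x-y)^2}s+ty^2\Big\}=\phi(t)x^2 .$$
For $s=0$ it counts clusters, and (3.3) is immediate. Put $\zeta=|\varepsilon|+s^{1/3}$.

**Lemma 3.** *For $s>0$, (3.3) holds and $EG^2\lesssim I^2/\zeta$. If $\varepsilon<0$ and $s=o(|\varepsilon|^3)$, then $EG\sim\lambda/|\varepsilon|$.*

*Proof.* **Step 1.** Let $\phi_\sigma(t)=t/(1+\sigma t)$. Let $g^\sigma$ be obtained by iterating, from zero,
$$g^\sigma\overset d=\phi_\sigma\Big(1/\rho+\sum_{k\le Z}g_k^\sigma\Big),$$
where $Z$ is Poisson($\mu$). The function $\phi$ is increasing and subadditive, with $\phi(t)\le t$ and $\phi\circ\phi=\phi_{2s}$. Induction on generations therefore gives $g^{2s}\le g\le g^s$ on a common tree.

Fix $\sigma\in\{s,2s\}$, and put $\eta=\sigma/\rho\asymp s$ and $y=\sigma g^\sigma$. Then
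$$y=\frac c{1+c},\qquad c=\eta+\sum_{k\le Z}y_k,$$
where the $y_k$ are independent copies of $y$. Write $a_k=Ey^k$ and $b_k=E(c^k-y^k)$.

Since $y\ge\eta/(1+\eta)$, the mean $\bar c=\eta+\mu a_1$ of $c$ is of order $a_1$. The $j$th cumulant of $c$ is $\mu a_j$ for $j\ge2$. Lyapunov's inequality thus gives $Ec^k\lesssim a_k$ for $k\le4$. From $c-y=cy$ we have
$$ky^kc\le c^k-y^k\le kc^{k+1},$$
so that $b_k\asymp a_{k+1}$ for $k\le3$. The cumulants also give
$$b_1=\eta+\varepsilon a_1,\qquad b_2=\bar c^{\,2}+\varepsilon a_2,\qquad b_3=\bar c^{\,3}+3\mu\bar c\,a_2+\varepsilon a_3.\tag{A.6}$$

**Step 2.** Let $\varepsilon\ge0$. Both $y^{k-1}$ and $c$ increase with $y$. Chebyshev's association inequality, under the law tilted by $y/a_1$, gives
$$E(y^kc)\ge a_kE(yc)/a_1=a_kb_1/a_1\ge\varepsilon a_k.$$
Hence $\varepsilon a_k\le b_k/k$, and (A.6) yields $a_3\asymp a_1^2$ and $a_4\asymp a_1a_2$. The inequalities $a_2^2\le a_1a_3$ and $a_3^2\le a_2a_4$ now show that $a_2\asymp a_1^{3/2}$. The first identity in (A.6) becomes $a_1^{3/2}\asymp s+\varepsilon a_1$. Therefore
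$$a_1\asymp\zeta^2\asymp s/\zeta+\varepsilon^2,\qquad a_2\asymp a_1^2/\zeta .$$

**Step 3.** Let $\varepsilon<0$. The second identity in (A.6), together with $a_2^2\le a_1a_3$, gives
$$a_2\lesssim\min(a_1^{3/2},\,a_1^2/|\varepsilon|).\tag{A.7}$$
The first identity gives $a_1\le\eta/|\varepsilon|$. Monotonicity in $\mu$ and Step 2 give $a_1\lesssim s^{2/3}$. Thus $a_1\lesssim s/\zeta$. Conversely,
$$\eta=b_1+|\varepsilon|a_1\lesssim a_1(a_1^{1/2}+|\varepsilon|)\lesssim a_1\zeta.$$
So $a_1\asymp s/\zeta$. Using the first bound in (A.7) when $|\varepsilon|\le s^{1/3}$, and the second otherwise, we again have $a_2\lesssim a_1^2/\zeta$.

If $s=o(|\varepsilon|^3)$, then $b_1\lesssim s^2/|\varepsilon|^3=o(\eta)$ and $\rho\to1$. Hence $Eg^\sigma\sim1/|\varepsilon|$ for both values of $\sigma$.

All the assertions now follow from $EG=\lambda Eg$ and $EG^2=\lambda Eg^2+(\lambda Eg)^2$. ∎

### A.3. From the tree to the design

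Ordinary local convergence does not suffice, because $s$ and $\varepsilon$ may tend to zero. We show instead that $G_v$ can be approximated by a short exploration. To *open* a site is to reveal all clusters that contain it. The use of an $\ell_1$ penalty to keep the exploration small is borrowed from local graph clustering (Fountoulakis et al. (2019)). Put
$$\ell=\lceil n^{1/3}\rceil,\qquad\delta=1/\log n,\qquad\gamma=1+2J\delta .$$

**Lemma 4.** *Let $s>0$. There is a rule that starts at a site $v$ of a design, or at the root of the tree, opens at most $\ell$ sites, and returns a value $\hat G_v$. Each site opened after $v$ belongs to a cluster already revealed. Either $G_v\le\hat G_v\le\gamma G_v$, or $\hat G_v=\infty$ and $\gamma G_v\ge\delta\ell$.*

*Proof.* Return zero if $v$ is unoccupied. Otherwise consider a finite design, and let $u^*$ be the unique minimizer of
$$F(u)=\mathcal E(u)+2\delta\sum_wu(w)\quad\text{subject to }u\ge0,\ u(v)=1.$$
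By Lemma 1(b), $G_v\le F(u^*)\le F(u_v)\le\gamma G_v$. The minimizer is characterized by $(Qu^*)(w)\ge-\delta$ for $w\ne v$, with equality where $u^*(w)>0$.

Suppose that $u^*$ is positive at exactly $L$ sites other than $v$. Where $u^*$ vanishes we have $Qu^*\le0$, while $\mathbf 1^TQu^*\ge0$. Hence
$$\delta L\le(Qu^*)(v)=\mathcal E(u^*)+\delta\sum_{w\ne v}u^*(w)\le\gamma G_v.\tag{A.8}$$

Let $S$ be the set of opened sites, initially $\{v\}$. Let $u^S$ minimize $F$ under the further constraint that it vanish off $S$. Call $w\notin S$ a *violator* if $(Qu^S)(w)<-\delta$. The revealed clusters determine $u^S$, $F(u^S)$ and the violators.

If there is no violator, then $u^S=u^*$, and we return $F(u^S)$. If there is one and $|S|<\ell$, we open the violator that was seen first and repeat. If there is one and $|S|=\ell$, we return $\infty$.

By Lemma 1(c) and $F(u^S\vee u^*)\ge F(u^*)$, we have $F(u^S\wedge u^*)\le F(u^S)$. Uniqueness gives $u^S\le u^*$. So if $u^*(w)=0$, then $(Qu^S)(w)\ge(Qu^*)(w)\ge-\delta$. Every violator therefore lies in the support of $u^*$. Returning $\infty$ forces $L\ge\ell$, and (A.8) applies.

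On the tree, the rule runs identically on all truncations deeper than $\ell$ generations, so the conclusion passes to the limit. ∎

We next couple explorations. Consider any rule that starts at a given site or cluster and opens at most $\ell$ sites, each previously seen. Give the sites of the tree independent uniform positions in $\mathcal V$, except that a starting site keeps its position. A starting cluster has $J$ sites, each with its own tree.

Suppose that $j$ sites have been opened and $b$ clusters revealed. The other clusters are then independent and uniform among tuples avoiding the opened sites. The number of new clusters at the next site is binomial with parameters $n-b$ and $1-\{1-1/(N-j)\}^J$. This law is within $O\{(j+b+1)/n\}$ of Poisson($\lambda$) in total variation. Apart from an event whose probability has the same order, the other sites of the new clusters are distinct, previously unseen, and equal to independent uniform positions.

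On the tree, $Eb=O(\ell)$ at every step. Summing over the steps, the two explorations can be made to agree except with probability
$$O(\ell^2/n)=O(n^{-1/3}).\tag{A.9}$$
The same argument couples two successive explorations, from distinct starting points, with two independent trees.

Suppose that the rule returns $U_v\in[0,t]$, and that the law of its output $U$ on the tree does not depend on the starting point. Outputs from distinct starting points then have covariance $O(t^2n^{-1/3})$, so
$$EU_v=EU+O(tn^{-1/3}),\qquad\sum_vU_v=N\,EU+O_P(tn^{5/6}).\tag{A.10}$$
The same holds for sums over starting clusters, with $n$ in place of $N$.

**Lemma 5.** *Suppose that $\Delta=O(1)$. Then*
$$\zeta\gtrsim n^{-1/9},\qquad I/\zeta\lesssim\Delta(nI)^{1/5}\lesssim n^{1/4},\tag{A.11}$$
*and $\Lambda\sim nI$. For $t=MI/\zeta$ with $1\le M\le\log n$,*
$$\sum_v(G_v\wedge t)=nI\{1-O(1/M)+o_P(1)\}.\tag{A.12}$$

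*Proof.* If $s=0$, then $\mu<1$. For fixed $n$, the quantities $G_v$ and $I$ are continuous at $s=0$, by (A.1) and Lemma 3. Replacing $s$ by a sufficiently small positive $s_n$, we may therefore assume $s>0$.

If $\varepsilon\ge n^{-1/9}$, then $\zeta\ge B_n/(2n)$. Otherwise $\Delta=O(1)$ gives $I\lesssim n^{1/9}$, and $\zeta\gtrsim1/I$ by (3.3). In both cases $\zeta\gtrsim B_n/n$. Since $B_n\lesssim n$, this proves (A.11).

For large $n$ we have $t\le\delta\ell$. Lemma 4 then gives
$$G_v\wedge t\le\hat G_v\wedge t\le\gamma(G_v\wedge t),$$
both in the design and on the tree. Apply (A.10) to $\hat G_v\wedge t$. By (A.11), $tn^{5/6}\lesssim In^{17/18}\log n=o(nI)$. Also $E(G-t)_+\le EG^2/t\lesssim I/M$. This proves (A.12). For $M=\log n$ it also gives $E\sum_v(G_v\wedge t)\sim nI$.

It remains to show that
$$EG_v\le\{1+o(1)\}EG.\tag{A.13}$$
Indeed, for $M=\log n$, Markov's inequality then gives $\sum_v(G_v-t)_+=o_P(nI)$, and $\Lambda\sim nI$ follows. By passing to subsequences, we need consider only two cases.

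First let $\varepsilon<0$ and $s=o(|\varepsilon|^3)$. Use the indicator of the component of $v$ in Lemma 1(b). This bounds $G_v$ by $J/\kappa$ times the number of clusters in that component. The expected number of chains of $k$ distinct clusters starting at $v$ is at most $n^k\,J^k(J-1)^{k-1}N^{-k}=\lambda\mu^{k-1}$. Thus $EG_v\le(J/\kappa)\lambda/|\varepsilon|$. Since $\kappa\to J$, Lemma 3 gives (A.13).

Next let $(-\varepsilon)_+\lesssim s^{1/3}$, so that $sI\asymp\zeta^2$. Let $\mathcal B$ be the event that the coupling fails or that the rule returns $\infty$ on the tree. Off $\mathcal B$ we have $G_v\le\gamma G$. By (A.9), Lemmas 3 and 4, and (A.11),
$$P(\mathcal B)\lesssim n^{-1/3}+\frac{EG^2}{(\delta\ell)^2}\lesssim n^{-1/3}+\zeta n^{-1/6}\log^2n=o(\zeta^2/\log n).$$
The indicator of $\{v\}$ gives $G_v\le d_v/s$. Since $d_v$ is binomial with bounded mean,
$$E(G_v;\mathcal B)\le s^{-1}\{P(\mathcal B)\log n+O(n^{-1})\}=o(\zeta^2/s)=o(I).$$
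This proves (A.13). ∎

**Lemma 6.** *Let $A(h)=\#\{i:D_i\le h\}$, where $h$ is nonrandom and $n^{-3/10}\le h\to0$.*

(a) *$A(h)=O_P(n\varepsilon_++n\sqrt h)$.*

(b) *If $n^{1/9}\varepsilon\to\beta$, then $A(xn^{-2/9})\sim n^{8/9}\Theta(x)$ for each $x>0$.*

(c) *If $n^{1/9}\varepsilon\to\infty$ and $h\le n^{-2/9}$, then $A(h)\sim n\theta_\infty$, and $\theta_\infty\gtrsim\varepsilon$.*

*Proof.* Mark the sites within $h$ of $x_0$. They form a fraction $p\sim2h$ of $\mathcal V$. Starting at cluster $i$, open up to $\ell$ sites in breadth-first order, and record whether one is marked. This decides whether $D_i\le h$, unless $\ell$ unmarked sites are opened. That event has probability at most $(1-p)^\ell=O(n^{-1})$ on the tree, and hence $O(n^{-1/3})$ in the design. By (A.10),
$$A(h)=n\{1-(1-q)^J\}+O_P(n^{5/6}),$$
where $q$ is the probability that a site of the tree, or one of its descendants, is marked. The error term is negligible in all three assertions.

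Conditioning on the first generation gives $H(q)=-\log(1-p)\sim2h$, where
$$H(q)=-\log(1-q)-\lambda\{1-(1-q)^{J-1}\}.$$
We have $H(0)=0$, $H'(0)=-\varepsilon$ and $H''\ge1$. Hence $q\lesssim\varepsilon_++\sqrt h$, which proves (a).

In (b), $q\to0$ and $H''(0)=1+\mu(J-2)\to J-1$. Thus
$$\{J-1+o(1)\}q^2/2-\varepsilon q=2h\{1+o(1)\},$$
and taking the positive root gives $Jn^{1/9}q\to\Theta(x)$.

In (c), $H(q_\infty)=0$ and $H'(q_\infty)\ge0$, so $0\le q-q_\infty\lesssim\sqrt h=o(\varepsilon)$. Since $H''$ is bounded on $[0,1/2]$, we have $q_\infty\gtrsim\varepsilon$. This proves (c). ∎

### A.4. Proofs of Proposition 2 and Corollary 1

Let $\Delta\to0$. By Lemma 5, $\Lambda\sim nI\to\infty$, so $h\asymp_P(nI)^{-1/5}\gtrsim n^{-1/4}$. Choose $M\to\infty$ with $M\le\log n$ and $M\Delta\to0$, and put $t=MI/\zeta$. Then $ht=o_P(1)$ by (A.11), and $\sum_v(G_v-t)_+=o_P(\Lambda)$ by (A.12). The inequality
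$$G_v\min(1,hG_v)\le2htG_v+2(G_v-t)_+$$
verifies (3.1). Proposition 2 now follows from Proposition 1.

For fixed $\rho<1$, $I\le J/s$ is bounded, so $\Delta\to0$. By (3.2),
$$1=\phi(1/\rho)\le g<\phi\{1/\rho+(J-1)/s\}=(\Sigma^{-1})_{11},$$
and $P(g=1)=e^{-\mu}$. This gives the strict inequalities and the limit at zero. The recursion is monotone in $\lambda$, and $G\ge\nu$ gives the limit at infinity. ∎

### A.5. Proofs of Proposition 3 and Corollary 2

Formula (3.3) was proved in A.2. For (3.4), by passing to subsequences we may assume that $\Delta=O(1)$ or that $\Delta\to\infty$. Let $h$ be as in the proposition.

**Step 1.** Let $\Delta=O(1)$, so that $h\asymp(nI)^{-1/5}$. The sum in (A.2) has mean $O(h^5\Lambda)=O_P(1)$ given $\mathcal T$. Hence $h^4/R_n=O_P(1)$.

Take $M$ to be a large constant in (A.12). Then $t\lesssim1/h$ by (A.11), so with probability tending to one,
$$\Pi\gtrsim\sum_v(G_v\wedge t)\ge nI/2\asymp h^{-5}.\tag{A.14}$$
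Since $\sum_v\pi_v^2\le\Pi/h$, Lemma 2 gives $r(\hat m_h)=O_P(h^4)$.

**Step 2.** Let $\Delta\to\infty$, so that $h\sim B_n^{-1/4}$ and $n^{-1/4}\lesssim h\lesssim n^{-2/9}$. Lemma 6(a) gives $\sum_ik_i^2\le A(h)=O_P(B_n)$. By (A.3), $h^4/R_n=O_P(1)$.

For the upper bound, note that $s\to0$, because $I\le J/s$. Let $\bar I(s)$ denote the right side of (3.3). The ratio $(n\bar I)^{4/5}/B_n$ tends to infinity at $s$ and to zero at $1/2$. By continuity it equals one at some $s'\in(s,1/2)$.

The corresponding covariance satisfies $\Sigma'\succeq\Sigma/2$, so $G_v\ge G_v'/2$. Step 1 applies to $s'$, with $h\asymp(nI')^{-1/5}$. Thus (A.14) gives $\Pi\ge\Pi'/2\gtrsim h^{-5}$ with probability tending to one. Lemma 2 again gives $r(\hat m_h)=O_P(h^4)$.

Corollary 2 follows on substituting (3.3) in (3.4). ∎

### A.6. Proof of Proposition 4

In case (i), $I=J/|\varepsilon|$ and $\Delta\to0$, so Proposition 2 applies.

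For the other cases, put $S_1=\sum_ik_i$ and $S_2=\sum_ik_i^2$. The slope $\hat b$ is free of noise, and $|\hat b-m'(x_0)|\le Cn^{-1/3}$ for all $m\in\mathcal C_2$. Also $\sum_ik_iD_i^2=h^2(S_1-S_2)$. Together with (A.3), this shows that, whenever $\check m_h$ is defined,
$$\Big(\frac4{C^2h^4}+S_2\Big)^{-1}\le R_n\le r(\check m_h)\le\Big\{\frac{Ch^2}2\,\frac{S_1-S_2}{S_1}+Chn^{-1/3}\Big\}^2+\frac{S_2}{S_1^2}.\tag{A.15}$$

In case (ii), take $h=an^{-2/9}$. By Lemma 6(b) and the monotonicity of $A$, we may integrate against the limit $\Theta$, counting $\Theta(0)$ as an atom at zero. This gives
$$S_1\sim n^{8/9}\frac2{a^2}\int_0^ax\,\Theta(x)\,dx,$$
$$S_1-S_2\sim\frac{n^{8/9}}{a^4}\int_0^ax^2(a^2-x^2)\Theta'(x)\,dx=\frac4{C^2h^4}.$$
Since $hn^{-1/3}=o(h^2)$, both ends of (A.15) are $\sim1/S_1$.

For $\beta=0$, we have $\Theta(x)=2J\sqrt{x/(J-1)}$ and $a^{9/2}=45\sqrt{J-1}/(2JC^2)$. The limit of $n^{8/9}R_n$ is then $C^2a^4/36$, as stated.

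In case (iii), first take $h=n^{-2/9}$. By Lemma 6(c), $S_2\le A(h)\sim n\theta_\infty$ and $h^{-4}=o(n\theta_\infty)$. The left side of (A.15) gives the lower bound.

Next take $h=n^{-7/25}$. Then
$$\{1-o(1)\}A(n^{-3/10})\le S_2\le S_1\le A(h),$$
so $S_1\sim S_2\sim n\theta_\infty$. The squared bias in (A.15) is $O(h^4)=o(1/n)$, and the upper bound follows. ∎
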